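# Manifold-Adaptive Dimension Estimation with Optimal Sample Complexity at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A single neighborhood reveals the dimension of a manifold only when it holds many data points. It is enough, however, for many disjoint neighborhoods to hold those points between them. We use this observation to improve the finite-sample bound of Farahmand, Szepesvári and Audibert (2007). Under a weaker regularity assumption, we replace the sample size $n$ by $n^2$ and remove a factor equal to the dimension $d$ from both terms of the bound. We then show that the minimax probability of reporting a wrong dimension is $\exp(-\Theta_d(n\ln(1+n/N)))$, up to a constant factor, at every sample size. Here $1/N$ is the smallest mass of a ball at the scale below which the distribution is regular. The resulting optimal sample complexity is attained by one polynomial-time algorithm, whose only inputs are the pairwise distances and the confidence level. The guarantees involve neither the ambient dimension nor the curvature.

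## 1. Introduction

Data with many coordinates often have few degrees of freedom, and methods that exploit this usually need to be told how many there are. We ask how large a sample must be before this number can be read from it with a prescribed confidence.

Farahmand et al. (2007) gave an answer that does not involve the ambient dimension, a property they called *manifold adaptivity*. Their estimator uses the $k$ nearest neighbors of one data point. Their main theorem bounds its error, with probability $1-\delta$, by a distribution-dependent multiple of

$$d\left(B\Big(\frac kn\Big)^{1/d}+\sqrt{\frac{\ln(4/\delta)}{k}}\right),\tag{1}$$

where $B$ measures how quickly the mass of a ball departs from a power of its radius. If the power law is accurate on balls of mass $1/N$, this approach needs on the order of $N\ln(1/\delta)$ points to identify $d$.

In this paper we prove a version of (1) with $n^2$ in place of $n$ and without the leading factor $d$. We also show that, up to factors depending only on $d$,

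$$\sqrt{Nt}+\frac{t}{\ln(2+t/N)},\qquad t=\ln(8/\delta),\tag{2}$$

points are necessary and sufficient to identify the dimension. The algorithm achieving (2) knows neither $d$, nor $N$, nor any length scale.

Two earlier results are closest to ours, one at each end of the range covered by (2). The first concerns the pair-counting method of Grassberger and Procaccia (1983), for which Eckmann and Ruelle (1992) proposed a square-root sample size heuristically. Grillet and Souto (2022) proved that $O(\sqrt{\mathrm{vol}(M)})$ points give 90% confidence for the uniform distribution on a manifold $M$ of reach at least one. They treat $d\le10$, use tabulated radii, and rely on Chebyshev's inequality. We obtain sub-Gaussian tails for unknown non-uniform distributions at an unknown scale.

The second is due to Kim et al. (2019). Under a reach condition, they showed that the minimax error for deciding between dimensions $d$ and $d+1$ lies between $c^nn^{-2n}$ and $C^nn^{-n/d}$. Their test solves a traveling salesman problem and needs the constants of the model, and their $C$ depends on the ambient dimension. We obtain $C^n(N/n)^{n/d}$ without these requirements, and we prove that the exponent is exact under our assumption.

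Block et al. (2022) gave guarantees free of the ambient dimension, with a sample size that is a higher power of the volume. Both they and Kim et al. allow rough densities that we exclude. More recent work includes concentration of a kernel estimator at one point (Andersson, 2025), consistency of averaged neighbor ratios (Ong et al., 2026), and bias correction at fixed radii (Dutta et al., 2026). We know of no published matching bounds that hold at all sample sizes.

## 2. Algorithm

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mu$ with support $M$. The ambient space may be $\mathbb R^D$ or any separable metric space. We write $B(x,r)$ for the closed ball.

Suppose that $\mu(B(x,r))\approx\eta(x)r^d$ for small $r$. A disjoint union of balls of radius $r$ then obeys the same power law, with the coefficients added. We therefore replace the single center of Farahmand et al. by a large, well-separated set of centers, which we call *landmarks*.[^1]

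Landmarks are chosen by *farthest-first traversal* (Gonzalez, 1985). Starting from one point of a finite set, repeatedly add the point farthest from those already chosen, breaking ties by index. The distance at which a point is added is its *insertion distance*. These distances are nonincreasing. Hence the smallest pairwise distance $\Delta$ among the chosen points equals the last insertion distance, and every unchosen point is within $\Delta$ of a chosen one. We call $\Delta$ the *separation*.

**The landmark estimate.** Let $m=\lfloor n/3\rfloor$ and $k\le m$. Let $S$ consist of the first $m$ points in the traversal of $X_1,\dots,X_{2m}$. Define

$$Z(r)=\#\{2m<i\le3m:\ \mathrm{dist}(X_i,S)\le r\},\qquad \hat r=\min\{r:Z(r)\ge k\},$$

$$\hat d=\log_2\frac{Z(2\hat r)}{k}.\tag{3}$$

**The packing test.** To reach error probabilities below $e^{-n}$ we use a second device, related to the packing-number estimator of Kégl (2002). It has integer parameters $j\ge1$ and $2\le l<n$.

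Take as landmarks the first $l$ points in the traversal of the whole sample, and let $\Delta$ be their separation. Assign each remaining point to its nearest landmark. For each landmark $y$, traverse the set consisting of $y$ and its assigned points, starting at $y$. Let $u_{y,1}\ge u_{y,2}\ge\cdots$ be the insertion distances. *Test $(j,l)$ passes* if

$$u_{y,s}\le9\Delta s^{-1/j}\quad\text{for all }y\text{ and }s.\tag{4}$$

**The combined estimate.** For $\delta\in(0,1)$ we write $t=\ln(8/\delta)$ throughout. The integer estimate $\hat d_\delta$ is computed in two steps.

1. Put $k=\lceil2000t\rceil$. If $k\le m$ and $8\hat r$ is smaller than the separation of $S$, return the integer nearest to $\hat d$.
2. Otherwise put $l_j=\lfloor n\exp(-16j^2-jt/n)\rfloor$. Return the smallest $j$ such that $l_j\ge2$ and test $(j,l_j)$ passes. If there is none, return 1.

The landmark estimate and each test take $O(n^2)$ operations on the distance matrix, and at most $\sqrt{\ln n}$ tests are run.

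[^1]: Macocco et al. (2022) also estimate dimension from counts in nested neighborhoods, and they note that non-overlapping neighborhoods would remove the correlation between counts.

## 3. Main Results

Our upper bounds use only the following condition.

**Assumption 1.** *There are $d\ge1$, $\rho>0$ and a measurable function $\eta:M\to(0,\infty)$ such that*

$$\omega(r):=\sup_{x\in M,\ 0<s\le r}\left|\frac{\mu(B(x,s))}{\eta(x)s^d}-1\right|$$

*satisfies $\omega(\rho)\le1/10$.*

Condition (4) in Assumption 1 of Farahmand et al. says that $\omega(r)\le Br$ for $r<r_0$, with $\eta(x)$ equal to their $\eta(x,0)$. It implies our assumption with $\rho=\min\{r_0/2,1/(10B)\}$. We do not need their differentiability conditions.

Let $\eta_*>0$ be any number with $\mathbb P(\eta(X_1)<\eta_*)\le1/4$.

**Theorem 1.** *Let Assumption 1 hold and put $h=(100k/(\eta_*n^2))^{1/d}$. If $k\ge96t$, $n\ge60\cdot4^dk$ and $4h\le\rho$, then with probability at least $1-\delta$,*

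$$|\hat d-d|\le3\,\omega(2h)+8\sqrt{t/k}.$$

*In particular, under the assumption of Farahmand et al.,*

$$|\hat d-d|\le6B\left(\frac{100\,k}{\eta_*\,n^2}\right)^{1/d}+8\sqrt{\frac{\ln(8/\delta)}k}.\tag{5}$$

By Markov's inequality we may take $\eta_*^{-1/d}=4\,\mathbb E[\eta(X_1)^{-1/d}]$ whenever this is finite. This is at most a universal multiple of the distribution-dependent factor in front of (1). The condition $4h\le\rho$ corresponds to the radius restrictions in the lemmas of Farahmand et al. One side condition is stronger than theirs: we ask for $n\gtrsim4^dk$, where they ask for $n\gtrsim2^dk$.

Optimizing (1) over $k$ gives the rate $n^{-1/(d+2)}$. For $d>2$, taking $k\asymp n^{4/(d+2)}$ in (5) gives its square, $n^{-2/(d+2)}$. For $d\le2$, taking $k$ proportional to $n$ gives $n^{-1/2}$.

For integer $d$, the quantity of interest is the probability of a wrong answer. We say that $\mu$ has *size at most $N$* if $\eta(x)\rho^d\ge1/N$ for all $x\in M$. This forces $N\ge0.9$.

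**Theorem 2.** *Let Assumption 1 hold with an integer $d$, and let $\mu$ have size at most $N$. Then $\mathbb P(\hat d_\delta\ne d)\le\delta$ if either*

$$\text{(i)}\ \ \min\{n,n^2/N\}\ge100\cdot8^d\lceil2000t\rceil\qquad\text{or}\qquad\text{(ii)}\ \ \frac nd\Big(\ln\frac nN-19d^2\Big)\ge t.$$

*In particular, this holds whenever $n\ln(1+n/N)\ge K_d\,t$, where $K_d=8\cdot10^6d^28^d$.*

For comparison, Farahmand et al. announce error bounds exponential in $n$ for voting and averaging, under additional geometric conditions. Condition (ii) allows $\delta$ to be as small as $8e^{19dn}(N/n)^{n/d}$.

We next show that Theorem 2 is optimal, even on smooth submanifolds of Euclidean space. Fix integers $d\ge1$ and $D\ge d+2$, and let $\alpha\in[0,1]$. Let $\mathcal P_\alpha$ be the class of distributions that

- are supported on a smooth compact submanifold of $\mathbb R^D$ of dimension at most $d+1$, not necessarily connected;
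- satisfy Assumption 1 with that dimension and some $\rho$, with size at most $N$ and with $\omega(r)\le(r/\rho)^\alpha/10$ for $r\le\rho$.

The choice $\alpha=0$ adds nothing to Assumption 1, while $\alpha=1$ is the linear bound on $\omega$ used by Farahmand et al. Let $R_n$ be the infimum over all estimators of the supremum over $\mathcal P_\alpha$ of the probability of a wrong dimension.

**Theorem 3.** *There are $N_0$ and $C$, depending only on $d$, such that for all $N\ge N_0$ and $n\ge1$,*

$$R_n\ge\frac12\exp\left(-\Big(1+\frac\alpha2\Big)\frac nd\ln\Big(1+\frac nN\Big)-C\min\Big\{n,\frac{n^2}N\Big\}\right).$$

**Corollary 4.** *There are $c,C>0$, depending only on $d$, such that for all $\alpha\in[0,1]$, $N\ge N_0$ and $n\ge1$,*

$$\tfrac12\,(1+n/N)^{-Cn}\le R_n\le8\,(1+n/N)^{-cn}.\tag{6}$$

*If moreover $n\ge N$, then*

$$c^n(N/n)^{(1+\alpha/2)n/d}\le R_n\le C^n(N/n)^{n/d}.\tag{7}$$

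Solving (6) for $n$ gives the sample complexity (2) for all $\delta\le1/4$. For $\alpha=0$, (7) also identifies the leading constant in the exponent as $n/N\to\infty$. For $\alpha=1$ it leaves a factor $3/2$ in that constant.

The first part of the next result shows that no argument valid in all metric spaces can improve the upper bound in (7). The second part shows that the rate obtained from (5) is optimal for real dimensions $d\ge6$.

**Proposition 5.** *Consider estimators that are functions of the distance matrix.*

*(a) For integers $d,N\ge1$ there are metric probability spaces of dimensions $d$ and $d+1$, with $\omega(\rho)=0$ and size at most $N$, such that for $n\ge N$ every estimator errs on one of them with probability at least $\frac12(2e)^{-n}(N/n)^{n/d}$.*

*(b) For real $d\ge6$ and every $n$ there are two metric probability spaces, of dimensions $d$ and $d+n^{-2/(d+2)}/20$, with $\rho=1$, $\eta\ge1$ and $\omega(r)\le r/10$ for $r\le1$. On one of them every estimator has error at least $n^{-2/(d+2)}/40$ with probability at least $1/4$.*

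## 4. Proofs

We deduce the theorems from five lemmas. The lemmas and Proposition 5 are proved in the appendices. Under Assumption 1, $\mu$ has no atoms, so the sample points are almost surely distinct. By taking limits, open balls satisfy the same mass bounds as closed balls.

Consider first the landmark estimate. Let $\Delta$ be the separation of $S$ and put $H=\sum_{y\in S}\eta(y)$.

**Lemma 1.** *With probability at least $1-2e^{-m/16}$,*

$$H\ge m\eta_*/4\qquad\text{and}\qquad\Delta>\min\{\rho,(9H)^{-1/d}\}.\tag{8}$$

Suppose that $96t\le k\le m$ and $2h\le\rho$. Then $m\ge n/4$, and (8) fails with probability at most $2e^{-t}$. Put

$$w=\omega(2h),\qquad\varepsilon=\sqrt{6t/k},\qquad\beta_\pm=(1\pm w)(1\pm\varepsilon),$$

and define $r_\pm$ by $mHr_\pm^d=k/\beta_\mp$. We have $w\le1/10$ and $\varepsilon\le1/4$. By convexity, $\log_2\frac{1+x}{1-x}\le3x$ on $[0,1/4]$. Hence, on the event (8),

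$$\log_2(\beta_+/\beta_-)\le3(w+\varepsilon),\qquad r_+^d\le\frac{1.5k}{mH}\le h^d.\tag{9}$$

Combining (8) and (9) shows that, for any $b>0$,

$$bh\le\rho\ \text{ and }\ n\ge54\,b^dk\quad\Longrightarrow\quad br_+<\Delta.\tag{10}$$

**Lemma 2.** *Suppose that $96t\le k\le m$ and $2h\le\rho$. Condition on values of $X_1,\dots,X_{2m}$ satisfying (8).*

*(a) With probability at least $1-e^{-t}$, $\hat r>r_-$.*

*(b) If $4r_+<\Delta$, then with probability at least $1-4e^{-t}$, both $\hat r\le r_+$ and $|\hat d-d|\le3(w+\varepsilon)$.*

*Proof of Theorem 1.* Apply Lemma 1, then (10) with $b=4$, then Lemma 2(b). The total failure probability is at most $6e^{-t}\le\delta$, and $3\varepsilon\le8\sqrt{t/k}$. □

We turn to the packing test. In the next two lemmas $d$ is an integer, $\mu$ has size at most $N$, and $2\cdot4^dN\le l<n$.

**Lemma 3.** *Almost surely, the $l$ landmarks have separation at most $\rho/2$ and test $(d,l)$ passes.*

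**Lemma 4.** *For integers $1\le j<d$, test $(j,l)$ passes with probability at most $\big[e^{16j}(l/n)^{1/j}\big]^{n(d-j)}$.*

*Proof of Theorem 2.* Take $\eta_*=1/(N\rho^d)$, so that $(h/\rho)^d=100kN/n^2$. Since $k\ge2000t$, we have $3(1/10+\varepsilon)<1/2$.

Under (i), $k\le m$ and (10) applies with $b=8$. By Lemmas 1 and 2(b), with probability at least $1-6e^{-t}$ we have $8\hat r\le8r_+<\Delta$ and $|\hat d-d|<1/2$. Step 1 then returns $d$.

Now assume (ii). We first bound the probability that Step 1 returns a wrong value. This is zero if $k>m$. If $k\le m$, then $(h/\rho)^d\le34e^{-19d^2}$, so $2h\le\rho$. Condition on values satisfying (8) and distinguish two cases.

- If $4r_+<\Delta$, Lemma 2(b) bounds the probability by $4e^{-t}$.
- If $4r_+\ge\Delta$, then $8r_-\ge\Delta$, because (9) gives $r_+\le2r_-$. By Lemma 2(a), Step 1 returns a value with probability at most $e^{-t}$.

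Thus Step 1 contributes at most $6e^{-t}$.

For Step 2, condition (ii) gives $l_d\ge\lfloor e^{3d^2}N\rfloor\ge2\cdot4^dN$, and $l_d\le l_j<n$ for $j\le d$. Test $(d,l_d)$ passes by Lemma 3. By Lemma 4, some earlier test passes with probability at most $\sum_{j<d}e^{-t(d-j)}\le2e^{-t}$. The total error probability is at most $8e^{-t}=\delta$.

For the last assertion, let $\lambda=n/N$. If $\lambda\ge e^{38d^2}$, then $\ln\lambda-19d^2\ge\frac14\ln(1+\lambda)$, and (ii) follows. Otherwise $\ln(1+\lambda)\le39d^2\min\{1,\lambda\}$, and (i) follows. □

For the lower bound we compare two mixtures by Le Cam's method, as Kim et al. (2019) do. The *overlap* of two probability measures is the total mass of their minimum. The two error probabilities of any test between them sum to at least their overlap. The overlap of products is at least the product of the overlaps. The overlap of mixtures with common weights is at least the average of the overlaps.

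**Lemma 5.** *There are $\rho>0$, $N_0\ge1$ and $c\in(0,1]$, depending only on $d$, with the following property. There are a random distribution $\nu$ of dimension $d$ and a fixed distribution $\nu'$ of dimension $d+1$, supported in a fixed bounded set, that belong to $\mathcal P_\alpha$ with radius $\rho$ and size at most $N_0$. For every $q\ge1$, the overlap of $\mathbb E[\nu^{\otimes q}]$ and $\nu'^{\otimes q}$ is at least $(cq^{-\kappa})^q$, where $\kappa=(1+\alpha/2)/d$.*

*Proof of Theorem 3.* Let $L=\lfloor N/N_0\rfloor\ge N/(2N_0)$. Take $L$ components, which are independent copies of $\nu$ under the first prior and copies of $\nu'$ under the second. Translate each component by an independent vector, uniform on its own cube of side $W$ in $\mathbb R^D$. Place the cubes so that distinct components are always more than $\rho$ apart. The average $\mu$ of the translated components belongs to $\mathcal P_\alpha$, with size at most $LN_0\le N$.

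Label each sample point by its component. The labels have the same law under both priors. Given the labels, the groups of points are independent. A group of size $q\ge2$ has overlap at least $(cq^{-\kappa})^q$. A group of size one has overlap tending to 1 as $W\to\infty$, since it is a bounded shift of a uniform point of the cube.

Let $Y_i$ be the number of other points sharing the label of $X_i$. Letting $W\to\infty$ and then applying Jensen's inequality twice, we obtain

$$\begin{aligned}2R_n&\ge\mathbb E\exp\Big(-\sum_{i=1}^n\big[\kappa\ln(1+Y_i)+\mathbb I_{\{Y_i\ge1\}}\ln(1/c)\big]\Big)\\&\ge\exp\Big(-n\kappa\ln(1+n/L)-n\min\{1,n/L\}\ln(1/c)\Big).\end{aligned}$$

With $\lambda=n/N$ we have $n/L\le2N_0\lambda$ and $\ln(1+2N_0\lambda)\le\ln(1+\lambda)+2N_0\min\{1,\lambda\}$. The theorem follows. □

*Proof of Corollary 4.* The lower bounds follow from Theorem 3, using $\min\{1,\lambda\}\le\log_2(1+\lambda)$ and, for $\lambda\ge1$, $1+\lambda\le2\lambda$. The upper bound in (6) is Theorem 2 with $t=n\ln(1+n/N)/K_{d+1}$; it is trivial if the corresponding $\delta$ is at least 1.

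For the upper bound in (7), put $l=\lceil2\cdot4^{d+1}N\rceil$. If $l<n$, return the smallest $j$ for which test $(j,l)$ passes. Condition (4) becomes weaker as $j$ grows. If the true dimension is $d'\le d+1$, Lemma 3 therefore shows that an error requires $d'\ge2$ and a pass of test $(d'-1,l)$. Lemma 4 gives $R_n\le[e^{16d}(l/n)^{1/d}]^n$. This inequality is trivial if $l\ge n$. □

## 5. Conclusions

Measuring distances to a separated set of landmarks, rather than to one point, replaces $n$ by $n^2$ in the nearest-neighbor bound for dimension estimation. Together with a packing test, this gives a manifold-adaptive algorithm whose sample complexity is optimal at every confidence level, up to factors depending on $d$.

We have not optimized those factors or the numerical constants, and we make no empirical claims. Two questions remain open here: the exact constant in the exponent of (7) for Euclidean data with $\alpha>0$, and the extension of Proposition 5(b) to $d<6$.

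## A. Proof of Lemma 1

By Hoeffding's inequality, with probability at least $1-e^{-m/16}$ at most $3m/4$ of the points $X_1,\dots,X_{2m}$ have $\eta(X_i)<\eta_*$. In that case at least $m/4$ landmarks have $\eta\ge\eta_*$, so $H\ge m\eta_*/4$.

For the second claim we use a sample compression argument in the manner of Littlestone and Warmuth (1986). For $I\subset\{1,\dots,2m\}$ of size $m$, let $\Delta_I$ be the smallest pairwise distance among $(X_i)_{i\in I}$, and let $A_I=\bigcup_{i\in I}B(X_i,\Delta_I)$. The other $m$ points are independent of $A_I$. The probability that $\mu(A_I)<1/8$ and all of them lie in $A_I$ is thus at most $8^{-m}$.

There are at most $4^m$ sets $I$. For the set chosen by the traversal, all other points do lie in $A_I$. Hence, with probability at least $1-2^{-m}$,

$$\sum_{y\in S}\mu(B(y,\Delta))\ge1/8.$$

On this event either $\Delta>\rho$, or $1.1H\Delta^d\ge1/8$ and so $\Delta>(9H)^{-1/d}$. □

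## B. Proof of Lemma 2

Conditionally, $Z(r)$ is binomial with mean $m\,\mu(\bigcup_{y\in S}B(y,r))$. For $r\le2h$ this mean is at most $(1+w)mHr^d$. If also $2r<\Delta$, the balls are disjoint and the mean is at least $(1-w)mHr^d$.

We use the following Chernoff bounds for a binomial variable $Z$:

- $\mathbb P(Z\ge(1+\varepsilon)v)\le e^{-\varepsilon^2v/3}$ if $v\ge\mathbb EZ$;
- $\mathbb P(Z\le(1-\varepsilon)v)\le e^{-\varepsilon^2v/2}$ if $0\le v\le\mathbb EZ$.

For $r\ge r_-$ we have $(1-w)mHr^d\ge0.9k/1.375\ge k/2$. Also $\varepsilon^2k/6=t$, and $2r_+\le2h$ by (9). Consequently, if $4r_+<\Delta$, each of

$$Z(r_-)<k,\qquad Z(r_+)>k,\qquad Z(2r_-)>2^dk\frac{\beta_-}{\beta_+},\qquad Z(2r_+)<2^dk\frac{\beta_+}{\beta_-}$$

fails with probability at most $e^{-t}$. The first inequality uses only the upper bound on the mean, so it needs no condition on $\Delta$. This proves (a).

When all four hold, $r_-<\hat r\le r_+$ and hence $Z(2r_-)\le Z(2\hat r)\le Z(2r_+)$. This gives $|\hat d-d|\le\log_2(\beta_+/\beta_-)$, and (b) follows from (9). □

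## C. Proof of Lemma 3

If $\Delta>\rho/2$, the balls of radius $\rho/4$ around the landmarks are disjoint. Their total mass is then at least $0.9\,l\,4^{-d}/N>1$, which is impossible. So $\Delta\le\rho/2$.

Let $y,z\in M$ be within distance $\Delta$ of each other. Then $B(z,\Delta)\subset B(y,2\Delta)$, and likewise with $y$ and $z$ exchanged. Therefore

$$\tfrac9{11}2^{-d}\le\eta(z)/\eta(y)\le\tfrac{11}92^d.\tag{11}$$

Fix a landmark $y$ and let $u=u_{y,s}\le\Delta$. The first $s$ points inserted after $y$ lie in $B(y,\Delta)$ and are pairwise at least $u$ apart. The open balls of radius $u/2$ around them are disjoint subsets of $B(y,3\Delta/2)$. By (11),

$$s\cdot0.9\cdot\tfrac9{11}2^{-d}\eta(y)(u/2)^d\le1.1\,\eta(y)(3\Delta/2)^d.$$

Thus $s\le\frac{121}{81}(6\Delta/u)^d\le(9\Delta/u)^d$, which is (4) with $j=d$. □

## D. Proof of Lemma 4

We take a union bound over short spanning trees, adapting the union bound over short paths of Kim et al. (2019). Working in each cell separately removes the need for an upper bound on the density.

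Fix a deterministic set of $l$ indices and condition on the corresponding points, which we regard as candidate landmarks. We do not condition on their being selected by the traversal, so the other $n'=n-l$ points remain i.i.d. Let $\Delta$ be the smallest pairwise distance among the candidates. By Lemma 3, we need only consider $0<\Delta\le\rho/2$.

For each candidate $y$ put $p_y=0.9\,\eta(y)(\Delta/2)^d$. The open balls of radius $\Delta/2$ around the candidates are disjoint, so $\sum_yp_y\le1$. By (11),

$$\mu(B(z,u))\le1.5\cdot4^dp_y(u/\Delta)^d\qquad\text{for }z\in M\cap B(y,\Delta),\ 0<u\le\Delta.\tag{12}$$

**One cell.** Suppose that $q\ge1$ specified points form the cell of $y$ and satisfy (4). Join each of them to its nearest predecessor in the traversal of the cell. This gives a tree rooted at $y$. Give the $s$th inserted point the label $\lceil\sqrt{q/s}\rceil$. The labels sum to at most $q+\sqrt q\sum_{s\le q}s^{-1/2}\le3q$.

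Hence the following event $E_y$ occurs. The $q$ points lie in $B(y,\Delta)$, and there exist a tree on these points and $y$, rooted at $y$, and positive integers $g_v$ with $\sum_vg_v\le3q$, such that each non-root vertex $v$ is within

$$\Delta\min\{1,\ 9(g_v^2/q)^{1/j}\}$$

of its parent.

For a fixed tree and fixed labels, integrate out the points from the leaves upward using (12). The AM–GM inequality gives $\prod_vg_v\le3^q$, so the probability is at most

$$\prod_v1.5\cdot36^dp_y(g_v^2/q)^{d/j}\le(1.5\cdot324^dp_y)^q\,q^{-qd/j}.$$

By Cayley's formula there are $(q+1)^{q-1}\le q^q$ trees. There are $\binom{3q}q\le8^q$ labelings. Thus

$$\mathbb P(E_y)\le(12\cdot324^dp_y)^q\,q^{-q(d-j)/j}.$$

**All cells.** Fix an assignment of the $n'$ points to the candidates, with cell sizes $q_y$. The events $E_y$ involve disjoint groups of points and are independent. Convexity of $x\ln x$ gives $\prod_yq_y^{q_y}\ge(n'/l)^{n'}$, with $0^0=1$. The sum of $\prod_yp_y^{q_y}$ over all assignments equals $(\sum_yp_y)^{n'}\le1$.

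Summing also over the at most $2^n$ index sets, we find that the test passes with probability at most

$$(24\cdot324^d)^n\,(l/n')^{n'(d-j)/j}.$$

Binary entropy is at most $\ln2$, so

$$(l/n')^{n'}=(l/n)^n(n/l)^l(n/n')^{n'}\le(2l/n)^n.$$

Finally, $d\le(j+1)(d-j)$, and hence

$$24\cdot324^d\,2^{(d-j)/j}\le(48\cdot324^{j+1})^{d-j}\le e^{16j(d-j)}.\qquad\square$$

## E. Proof of Lemma 5

Constants in this proof depend only on $d$. We regard $\mathbb R^{d+1}\subset\mathbb R^{d+2}\subset\mathbb R^D$.

**Construction.** Fix a smooth closed $d$-manifold $\Sigma\subset\mathbb R^{d+1}$ whose intersection with $[-1,2]^d\times[-2,2]$ is $[-1,2]^d\times\{0\}$. Fix a smooth closed $(d+1)$-manifold $\Sigma'\subset\mathbb R^{d+2}$ containing $[0,1]^d\times[-1,1]\times\{0\}$. Boundaries of large boxes with rounded edges will do. Let $\nu'$ be the uniform distribution on $\Sigma'$.

Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to 1 on $[-\frac14,\frac14]^d$. Draw an integer $J\ge1$ with probability $2^{-J}$. Divide $[0,1]^d$ into $J^d$ equal cubes with centers $x_a$, and put

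$$f(x)=\sum_a\theta_a\psi(J(x-x_a)),$$

where the $\theta_a$ are independent and uniform on $[-b,b]$, with $b=\gamma J^{-1-\alpha/2}$. The constant $\gamma\in(0,1]$ is chosen below. Let $\nu$ be the image of the uniform distribution on $\Sigma$ under the map that sends $(x,0)$ to $(x,f(x))$ for $x\in[0,1]^d$ and fixes all other points. Its support is a smooth closed $d$-manifold.

**Regularity.** On a fixed smooth closed submanifold, the volume inside a ball of radius $r$ centered on it is $1+O(r)$ times the volume of a flat ball, uniformly in the center. For a small enough $\rho\le1/4$, this gives the required bound on $\omega$ for $\nu'$. It also covers all centers for $\nu$ other than the points $(x,f(x))$ with $x\in[-\frac12,\frac32]^d$, since balls of radius at most $\rho$ around those other centers miss the modified region.

Consider one of the remaining centers. Its ball meets the support only in the graph of $f$ over $[-1,2]^d$. We have $\|\nabla f\|_\infty\le C\gamma J^{-\alpha/2}$ and $\|\nabla^2f\|_\infty\le C\gamma J^{1-\alpha/2}$. Put $Q_x(v)=|v|^2+(\nabla f(x)\cdot v)^2$. Factoring the difference of squares gives

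$$\Big||v|^2+(f(x+v)-f(x))^2-Q_x(v)\Big|\le C\gamma^2J^{-\alpha}\min\{1,J|v|\}\,|v|^2\le C\gamma^2|v|^\alpha Q_x(v).$$

For small $\gamma$, the set of $v$ for which $(x+v,f(x+v))$ lies in the ball of radius $r\le\rho$ is therefore between the two ellipsoids $\{Q_x\le r^2/(1\pm C\gamma^2r^\alpha)\}$. With $V_d$ the volume of the unit ball, the mass of the ball is

$$\frac{V_d\,r^d}{\mathrm{vol}(\Sigma)\sqrt{1+|\nabla f(x)|^2}}\,\big(1+O(\gamma^2r^\alpha)\big).$$

Choose $\gamma$ so that the relative error is at most $r^\alpha/10\le(r/\rho)^\alpha/10$. All the coefficients $\eta$ are bounded below by a positive constant, which determines $N_0$.

**Overlap.** Given $q$, consider the value $J=\lceil q^{1/d}\rceil$. It satisfies $J\le q$, $J\le2q^{1/d}$ and $J^d\ge q$. Call the concentric cube of half the side the *core* of a cube. Let $E$ be the set of $q$-tuples of points of $[0,1]^d\times[-b,b]$ whose horizontal positions lie in the cores of distinct cubes. Its Lebesgue measure is

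$$(2b\,2^{-d})^q\prod_{i=0}^{q-1}(1-i/J^d)\ge(2b\,2^{-d})^q\frac{q!}{q^q}\ge(2b\,2^{-d}/e)^q.$$

Given this $J$ and horizontal positions in distinct cores, the heights under $\mathbb E[\nu^{\otimes q}]$ are independent and uniform on $[-b,b]$. On $E$, this mixture therefore dominates Lebesgue measure times $2^{-J}(2b\,\mathrm{vol}\,\Sigma)^{-q}\ge(4\,\mathrm{vol}\,\Sigma)^{-q}$. The measure $\nu'^{\otimes q}$ has density $(\mathrm{vol}\,\Sigma')^{-q}$ on $E$. Since $b\ge\gamma q^{-\kappa}/4$, the overlap is at least $(cq^{-\kappa})^q$. □

## F. Proof of Proposition 5

Let $\mathbb T=\mathbb R/2\mathbb Z$, with arc distance and the uniform distribution. A ball of radius $r\le1$ has mass $r$. Products carry the maximum metric, so that masses of balls multiply.

**(a)** Let $M_d$ consist of $N$ equally weighted copies of $\mathbb T^d$, with distance 2 between points of different copies. Balls of radius $r\le1$ have mass exactly $r^d/N$. Deleting the last coordinate of a sample from $M_{d+1}$ gives a sample from $M_d$.

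In the latter sample, let $a_i$ be the minimum of 1 and the distance from point $i$ to its nearest neighbor. If the deleted coordinate of each point $i$ is within $a_i/2$ of zero, the two distance matrices coincide. By Jensen's inequality, this event has probability

$$\mathbb E\prod_i(a_i/2)\ge2^{-n}\exp(-n\,\mathbb E\ln(1/a_1)).$$

For $u<1$ we have $\mathbb P(a_1^d\le u)\le\min\{1,nu/N\}$. Integrating against $du/u$ gives $\mathbb E\ln(1/a_1)\le(1+\ln(n/N))/d$. The two laws of the distance matrix thus have overlap at least $(2e)^{-n}(N/n)^{n/d}$.

**(b)** We realize, as a metric space, a perturbation of a power law of the kind used by Hall and Welsh (1984) for tail indices.

Let $G:[0,a]\to[0,1]$ be an increasing bijection with $G(r)/r$ nondecreasing. Then $G^{-1}$ is subadditive. Applying it to the arc distance gives a metric on $\mathbb T$ in which balls of radius $r$ have mass $G(r)$.

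Put $s=n^{-2/(d+2)}/2$. Let $U$ be the space obtained from $G(r)=r^{d-1}\max\{r,s\}$ on $[0,1]$. For $\theta\in\{0,s/10\}$, let $V_\theta$ be obtained from $G(r)=(r/s)^{1+\theta}$ on $[0,s]$. In $U\times V_\theta$, a ball of radius $r\le1$ has mass $r^d\min\{1,r/s\}^\theta$. This space has dimension $d+\theta$ and $\eta=s^{-\theta}\ge1$. The relative error is zero for $r\le s$, and it is $1-(s/r)^\theta\le\theta r/s\le r/10$ for $r\ge s$.

Reveal the $U$-coordinates of the sample, and join two points if their $U$-distance is less than $s$. Distances between unjoined points do not depend on $\theta$. The graph fails to be a matching with probability at most $n^3s^{2d}\le4^{-d}$, where we use $d\ge6$.

On a matching, the $V_\theta$-distances along the edges are independent, with distribution function $(r/s)^{1+\theta}$. For $\theta=s/10$, each edge contributes $\theta-\ln(1+\theta)\le\theta^2/2$ to the Kullback–Leibler divergence between the two models. The expected number of edges is at most $n^2s^d/2$. By the inequalities of Pinsker and Jensen, the total variation distance between the two laws of the distance matrix is at most

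$$4^{-d}+\sqrt{n^2s^{d+2}/800}\le1/2.$$

The two dimensions differ by $s/10$. Every estimator therefore has error at least $s/20$ with probability at least $1/4$ on one of the two spaces. □
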